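\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}[lemma]{Corollary}

\newcommand{\Kp}{\mathbf{K}^+}
\newcommand{\Kxp}{\mathbf{K4}^+}
\newcommand{\RC}{\mathbf{RC}}
\newcommand{\tto}{\twoheadrightarrow}
\newcommand{\D}{\Diamond}
\newcommand{\eps}{\varepsilon}
\newcommand{\gA}{\mathfrak{A}}
\newcommand{\gB}{\mathfrak{B}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\dn}{{\downarrow}}
\newcommand{\pr}[1]{\langle #1\rangle}

\begin{document}

\title{A decidability dichotomy for strictly positive logics over regular word rewriting systems}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Beklemishev translated every word rewriting system $R$ into a strictly positive polymodal logic $L_R$. We show that, for finite systems, one modality and one variable suffice for a faithful translation, and we study above which logics such translations exist. Let $R$ be finite and regular, that is, no right-hand side is empty and the words rewriting to any given letter form a regular language. If every sufficiently long word has a factor $awa$ rewriting to the letter $a$, then all finitely axiomatizable normal extensions of $L_R$ are decidable. Otherwise, every finite word rewriting system translates into such an extension. The first statement does not need regularity. It implies that all normal extensions of $\Kxp$ and of the reflection calculus $\RC$ by finitely many axioms are decidable.
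\end{abstract}

This paper deals with the decision problem for \emph{strictly positive} logics, whose formulas are constructed from variables and $\top$ by means of conjunction and diamonds. Such logics are used in provability logic \cite{Das12,Bek14} and in knowledge representation. A general account is given in \cite{KKTWZ}.

Beklemishev \cite{Bek} associated with a word rewriting system $R$ a logic $L_R$ having one diamond for each letter. He proved that a word $u$ rewrites to $v$ exactly when $L_R$ proves $up\vdash vp$. Consequently, some finitely axiomatizable strictly positive logics are undecidable. This leaves open how many modalities are needed, and which axioms prevent a logic from simulating rewriting.

We strengthen his theorem, for finite systems, in two ways. First, we give a translation with one modality and one variable (Theorem~\ref{one}). Second, we determine all regular systems $R$ such that arbitrary rewriting can be simulated in extensions of $L_R$. For the remaining regular systems, \emph{every} finitely axiomatizable extension of $L_R$ is decidable (Theorems~\ref{main} and~\ref{neg}). For example, a finitely axiomatizable unimodal logic is decidable if it contains $\D\D p\vdash\D p$, but it can be undecidable while containing both $p\vdash\D p$ and $\D\D\D p\vdash\D\D p$.

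\section{Strictly positive logics}

Let $\Sigma$ be a \emph{signature}, a set of diamond modalities. It is finite everywhere except in Corollary~\ref{rc}. \emph{Formulas} are obtained from variables and $\top$ by forming $A\land B$ and $aA$, for $a\in\Sigma$. A \emph{logic} always means a normal strictly positive logic. This is a set of sequents $A\vdash B$ that contains
$$A\vdash A,\qquad A\vdash\top,\qquad A\land B\vdash A,\qquad A\land B\vdash B$$
and is closed under substitution and the rules
$$\frac{A\vdash B\quad B\vdash C}{A\vdash C},\qquad
\frac{A\vdash B\quad A\vdash C}{A\vdash B\land C},\qquad
\frac{A\vdash B}{aA\vdash aB}.$$
The least logic is $\Kp$, and $L+\Gamma$ is the least logic containing $L$ and $\Gamma$. In the signature $\{\D\}$ we put $\Kxp=\Kp+\{\D\D p\vdash\D p\}$. An \emph{extension} of $L$ is a logic of the same signature containing $L$. The notation $A\vdash_L B$ means that the sequent belongs to $L$. By induction on $C$ one obtains \emph{positive replacement}: $A\vdash_L B$ implies $C[A/p]\vdash_L C[B/p]$.

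An \emph{algebra} is a meet-semilattice with a greatest element and with a monotone operation for each $a\in\Sigma$. It \emph{validates} $A\vdash B$ if $A\leq B$ holds under all assignments. The sequents valid in an algebra form a logic. The formulas in a fixed set of variables, taken modulo mutual derivability in $L$, form the \emph{Lindenbaum algebra}. This algebra and all its homomorphic images validate $L$.

A logic $L$ has the \emph{finite algebra property} if each sequent outside $L$ fails in some finite algebra validating $L$. A finitely axiomatizable logic with this property is decidable, uniformly in its axioms, by a parallel search for a derivation and for a finite counterexample.

\section{Word rewriting systems}

By a \emph{system} $R$ over $\Sigma$ we mean a finite set of rules $u\mapsto v$ with $u,v\in\Sigma^*$. A rule allows one to pass from any word $sut$ to $svt$. The reflexive transitive closure of these steps is denoted $\tto_R$, and $\eps$ is the empty word. There is a system for which $\tto_R$ is undecidable \cite[Chapter 7]{DSW}. As in \cite{Bek}, let
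$$L_R=\Kp+\{up\vdash vp : (u\mapsto v)\in R\}.$$
Substitution and positive replacement show that $u\tto_R v$ implies $uA\vdash_{L_R}vA$.

A \emph{loop} of $R$ is a word $awa$, with $a\in\Sigma$ and $w\in\Sigma^*$, such that $awa\tto_R a$. A word is \emph{loop-free} if none of its factors (contiguous subwords) is a loop. We call $R$
\begin{itemize}
\item \emph{contracting}, if there are only finitely many loop-free words;
\item \emph{regular}, if no rule has an empty right-hand side and, for each $a\in\Sigma$, the language $\{u: u\tto_R a\}$ is regular.
\end{itemize}

\begin{theorem}\label{main}
For a regular system $R$ the following are equivalent:
\begin{enumerate}
\item[(i)] $R$ is contracting;
\item[(ii)] every extension of $L_R$ has the finite algebra property;
\item[(iii)] every finitely axiomatizable extension of $L_R$ is decidable.
\end{enumerate}
\end{theorem}

We have seen that (ii) implies (iii). The implication from (i) to (ii) is Theorem~\ref{pos}, and the one from (iii) to (i) follows from Theorem~\ref{neg}.

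The loop-free words of a regular system form a regular language. Hence (i) can be checked effectively, given automata for the languages $\{u:u\tto_R a\}$. For instance, the rules $aa\mapsto a$, $bb\mapsto b$, $\eps\mapsto a$, $\eps\mapsto b$ describe two $\mathbf{S4}$-modalities. This system is regular and all words $(ab)^k$ are loop-free, so its logic has an undecidable finitely axiomatizable extension. Adding the rule $a\mapsto b$ makes the system contracting.

\section{Contracting systems}

\begin{theorem}\label{pos}
If $R$ is a contracting system, not necessarily regular, then every extension of $L_R$ has the finite algebra property.
\end{theorem}

We use the following consequence of Friedman's extension of Kruskal's theorem, proved in \cite{Sim85}. Let $T_0,T_1,\dots$ be finite rooted trees whose nodes are labelled from a fixed finite set of natural numbers. Then there are $i<j$ and a label-preserving map $f:T_i\to T_j$ satisfying the \emph{gap condition}:
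\begin{quote}
if $y$ is a child of $x$, then $f(y)$ is a proper descendant of $f(x)$, and no node strictly between $f(x)$ and $f(y)$ has a smaller label than $y$.
\end{quote}

Choose $N$ exceeding the length of every loop-free word. We assign to each word $v$ a loop-free word $s(v)$, which can be thought of as the contents of a stack after reading $v$. Put $s(\eps)=\eps$. If $s(v)a$ is loop-free, let $s(va)=s(v)a$. Otherwise $s(v)a$ ends with a loop. We then write $s(v)a=t\,awa$, with $awa$ the shortest such loop, and let $s(va)=ta$. This is a prefix of $s(v)$, hence loop-free. In both cases $s(va)$ ends with $a$. Put $h(v)=|s(v)|$. Then $h(v)<N$, and $h(v)=0$ only for $v=\eps$.

\begin{lemma}\label{stack}
Suppose $h(vau)=h(va)$ and $h(vau')\geq h(va)$ for all prefixes $u'$ of $u$. Then $au\tto_R a$.
\end{lemma}

\begin{proof}
Let $s(va)=ta$. We show by induction on the prefix $u'$ that $s(vau')=tar$ for a word $r$ such that $au'\tto_R ar$. For $u'=\eps$ take $r=\eps$.

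Let $b$ be the next letter of $u$. If $tarb$ is loop-free, we replace $r$ by $rb$. Otherwise $tarb=t'\,bwb$, where $bwb$ is a loop and $s(vau'b)=t'b$. By assumption $|t'|\geq|t|$, so $t'=tt''$. Thus
$$au'b\tto_R arb=t''bwb\tto_R t''b.$$
The word $t''b$ is a nonempty prefix of $arb$ and so begins with $a$. This completes the induction. For $u'=u$, the equality $h(vau)=h(va)$ gives $r=\eps$.
\end{proof}

\begin{lemma}\label{wqo}
Let $C_0,C_1,\dots$ be formulas in a fixed finite set of variables. Then $C_j\vdash_{L_R}C_i$ for some $i<j$.
\end{lemma}

\begin{proof}
Disregarding $\top$ and brackets, a formula is a possibly empty conjunction of variables and of formulas $aD$. For a formula $C$ and a word $v$ define a tree $T(C,v)$, whose nodes are divided into \emph{worlds} and \emph{marked nodes}. Its root is a world with label $h(v)$. For each variable conjunct $p$ of $C$, the root has a child which is a leaf marked $p$. For each conjunct $aD$, it has a child marked $(a,h(va))$, whose only child is the root of $T(D,va)$. There are finitely many possible marks. We code them by distinct numbers $\geq N$ and use the codes as labels.

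Put $T(C)=T(C,\eps)$. A world $x$ of $T(C)$ corresponds to a subformula $C^x$ of $C$. Its label is $h(v_x)$, where $v_x$ is the word spelled by the marks on the path from the root to $x$. If a world $y$ is a descendant of $x$ and $v_y=v_xw$, then $C^x\vdash wC^y$ holds in $\Kp$.

By Friedman's theorem there are $C=C_i$ and $D=C_j$, with $i<j$, and a label-preserving map $f:T(C)\to T(D)$ satisfying the gap condition. It sends the root to the root, the only node with label $0$. So it suffices to prove $D^{f(x)}\vdash_{L_R}C^x$ for all worlds $x$. We argue by induction starting from the leaves.

Let $y$ be a child of $x$. Its label is at least $N$, so no world lies strictly between $f(x)$ and $f(y)$. The parent of the marked node $f(y)$ is a world, and therefore it is $f(x)$. In particular, each variable conjunct of $C^x$ is a conjunct of $D^{f(x)}$.

Suppose now that $y$ has mark $(a,l)$ and child $x'$. Both the child of $f(y)$ and the world $f(x')$ have label $l$. By the gap condition, all worlds on the path from the former to the latter have labels at least $l$. By Lemma~\ref{stack}, the word $au$ spelled from $f(x)$ to $f(x')$ rewrites to $a$. Using the induction hypothesis we obtain in $L_R$
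$$D^{f(x)}\vdash auD^{f(x')}\vdash aD^{f(x')}\vdash aC^{x'}.$$
Thus every conjunct of $C^x$ follows from $D^{f(x)}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{pos}]
The remaining step is a Myhill--Nerode argument, as in \cite{EHR} and \cite[Lemma 4.2]{Jie}. Let $L$ extend $L_R$ and suppose $A\nvdash_L B$. Let $F$ be the set of formulas in the variables of $A$ and $B$, and let $F'$ be the set of formulas in these variables and a fresh variable $q$. By Lemma~\ref{wqo}, the converse of $\vdash_L$ is a well-quasi-order on each of these sets. Hence $F'\times F$ is well-quasi-ordered componentwise. The set
$$U=\{(E,C)\in F'\times F: E[C/q]\vdash_L B\}$$
is upward closed, by substitution and positive replacement. Therefore there are finitely many pairs $(E_i,C_i)$ such that $(E,C)\in U$ iff $E\vdash_L E_i$ and $C\vdash_L C_i$ for some $i$.

For $C,D\in F$, write $C\equiv D$ if $(E,C)\in U\Leftrightarrow(E,D)\in U$ for all $E\in F'$. This is a congruence on $F$, because $F'$ is closed under substitution of its members for $q$. It has finitely many classes, because the class of $C$ is determined by $\{i:C\vdash_L C_i\}$. It contains mutual derivability in $L$. So $F/{\equiv}$ is a finite homomorphic image of the Lindenbaum algebra and validates $L$. Taking $E=q$ we see that $A\not\equiv A\land B$, so it refutes $A\vdash B$.
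\end{proof}

The reflection calculus $\RC$ \cite{Das12,Bek14} has the natural numbers as modalities. Its axioms over $\Kp$ are $aap\vdash ap$ and, for $a>b$, the sequents $ap\vdash bp$ and $ap\land bq\vdash a(p\land bq)$.

\begin{corollary}\label{rc}
Every extension of $\Kxp$, or of $\RC$, by finitely many axioms is decidable.
\end{corollary}

\begin{proof}
Consider the rules $aa\mapsto a$ and $a\mapsto b$, for $a>b$, over $\{0,\dots,k\}$. The least letter of a nonempty loop-free word occurs in it only once. By induction on the number of letters, loop-free words have length less than $2^{k+1}$. So the system is contracting, and $k=0$ gives the claim for $\Kxp$.

Given a finite set $\Gamma$ and a sequent $A\vdash B$, choose $k$ bounding all their modalities. Let $L$ be the logic of signature $\{0,\dots,k\}$ given by $\Gamma$ and the finitely many axioms of $\RC$ in this signature. By Theorem~\ref{pos} we can decide whether $A\vdash_L B$. If so, the sequent belongs to $\RC+\Gamma$. If not, it fails in a finite algebra for $L$. Interpret each $a>k$ as the constant function whose value is the least element. Every remaining axiom of $\RC$ then has the least element on its left-hand side. Thus the sequent fails in an algebra for $\RC+\Gamma$.
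\end{proof}

\section{One modality and one variable}\label{sec-one}

Let $S$ be a system over a finite alphabet $\Delta$. Let $b_1,\dots,b_m$ be a list of the letters of $\Delta$, each occurring once, followed by enough copies of $\eps$ to ensure that $b_m=\eps$ and $m\geq5$. We compose formulas by substitution for $p$, writing $CD$ for $C[D/p]$. Put
$$\theta_k=\D^{m+1}(p\land\D^kp)\quad(1\leq k\leq m),\qquad \nu=\theta_m\theta_m.$$
If $u\in\Delta^*$ consists of the letters $b_{k_1},\dots,b_{k_r}$, its translation is
$$u^\circ=\nu\,\theta_{k_1}\nu\,\theta_{k_2}\nu\cdots\theta_{k_r}\nu.$$
In particular, $\eps^\circ=\nu$. Let $S^\circ=\{u^\circ\vdash v^\circ:(u\mapsto v)\in S\}$.

\begin{theorem}\label{one}
For all $u,v\in\Delta^*$ the following are equivalent:
\begin{enumerate}
\item[(i)] $u\tto_S v$;
\item[(ii)] $u^\circ\vdash v^\circ$ belongs to $\Kp+S^\circ$;
\item[(iii)] $u^\circ\to v^\circ$ belongs to the classical normal modal logic axiomatized over $\mathbf K$ by the members of $S^\circ$, read as implications.
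\end{enumerate}
\end{theorem}

For any words $s,t$ there are formulas $C,D$ such that $(swt)^\circ=Cw^\circ D$ for all $w$. Hence substitution and positive replacement simulate each rewriting step, and (i) implies (ii). Clearly, (ii) implies (iii). For the last implication we construct a Kripke frame.

A \emph{type} is a pair $(k,j)$ with $0\leq k,j\leq m$. We order the types so that the only strict inequalities are
$$(k,j)<(0,j'),\quad\text{where $k\geq1$ and $j'\in\{j,j+k\}$.}$$
Types with $k\geq 1$ are minimal. For $j<j'$, the types $(0,j)$ and $(0,j')$ have exactly one common lower bound, namely $(j'-j,j)$. Thus two types with a common lower bound have a meet.

Let $W$ consist of a point $\infty$ and all triples $(k,j,u)$, where $(k,j)$ is a type and $u\in\Delta^*$. We preorder $W$ by making $\infty$ its unique greatest element and putting $(k,j,u)\leq(k',j',v)$ iff $(k,j)\leq(k',j')$ and $u\tto_S v$. Define $\delta:W\to W$ by
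\begin{align*}
\delta(k,j,u)&=(k,j+1,u)\quad\text{if } j<m, & \delta(0,m,u)&=\infty,\\
\delta(k,m,u)&=(0,0,b_ku)\quad\text{if } k\geq1, & \delta(\infty)&=\infty.
\end{align*}
This map is monotone. For points of equal type this holds because $u\tto_S v$ implies $b_ku\tto_S b_kv$. For points of types $(k,j)<(0,j')$, either $j'=m$ and the greater point is sent to $\infty$, or $j\leq j'<m$ and both $j$ and $j'$ increase by one.

We declare $y$ accessible from $x$ if $x\leq\delta(y)$. This is the usual way of obtaining a frame from a monotone operation (cf.\ \cite[Section 4.1]{KKTWZ}). Formulas in $p$ now act on subsets of $W$. Writing $\dn$ for downward closure, monotonicity gives
\begin{equation}\label{dia}
\D^iX=\D^i\dn X=\dn\delta^i(X)\qquad(i\geq1,\ X\subseteq W).
\end{equation}
For $Y\subseteq\Delta^*$, we call $[k,j,Y]=\dn\{(k,j,u):u\in Y\}$ a \emph{set of type} $(k,j)$. Let $\bar Y$ be the set of words rewriting to a member of $Y$. The intersection of $[k,j,Y]$ and $[k',j',Y']$ is $[k'',j'',\bar Y\cap\bar Y']$ if the two types have meet $(k'',j'')$, and is empty if they have no meet.

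\begin{lemma}\label{norm}
\begin{enumerate}
\item[(a)] $\theta_k(W)=W$ and $\theta_k([0,0,Y])=[0,0,b_kY]$.
\item[(b)] For every $X\subseteq W$, the set $\theta_m(\D^{m+1}X)$ either equals $W$ or has the form $[0,0,Y]$. In particular, this holds for $\nu(X)$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) We have $\D W=W$. Further, $[0,0,Y]\cap\D^k[0,0,Y]=[0,0,Y]\cap[0,k,Y]=[k,0,Y]$, and $\D^{m+1}[k,0,Y]=[0,0,b_kY]$.

(b) The point $\delta^{m+1}(k,j,u)$ is $\infty$ for $k=0$, and is $(0,j,b_ku)$ for $k\geq1$. So $\D^{m+1}X=\dn Z$, where each member of $Z$ is $\infty$ or has a type $(0,j)$. If all members of $Z$ have type $(0,0)$, we apply (a). Otherwise $\infty\in\delta^m(Z)$. Then $\D^m\dn Z=W$ by (\ref{dia}), whence $\theta_m(\dn Z)=\D^{m+1}\dn Z=W$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{one}]
It remains to derive (i) from (iii). By Lemma~\ref{norm}, for each $X\subseteq W$, either $u^\circ(X)=W$ for all $u$, or there is $Y$ with $u^\circ(X)=[0,0,uY]$ for all $u$. If $u\tto_S v$, then $[0,0,uY]\subseteq[0,0,vY]$. Hence the frame validates $S^\circ$. On the other hand, for $X_0=[0,0,\{\eps\}]$ we have $u^\circ(X_0)=[0,0,\{u\}]$, so $u^\circ(X_0)\subseteq v^\circ(X_0)$ implies $u\tto_S v$.
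\end{proof}

Thus there is an undecidable logic with one modality and finitely many axioms in one variable, and the modal logic with the same axioms is undecidable too. Unlike the translation in \cite{Bek}, ours produces formulas of exponential length.

Let $\gA$ consist of $W$ and all sets $[k,j,Y]$, including $\emptyset$. This family is closed under $\cap$ and $\D$, so it is an algebra validating $S^\circ$. We shall need to know that restricting its diamond to any smaller element makes the iterations stabilize.

\begin{lemma}\label{restr}
Let $y\in\gA$, $y\neq W$, and put $g(x)=y\cap\D x$. Then $g^5=g^4$ on $\gA$.
\end{lemma}

\begin{proof}
We may assume $y\neq\emptyset$. Note that $g(\emptyset)=\emptyset$ and $g^3(x)\subseteq y\cap\D(y\cap\D y)$ for all $x$.

If $y$ has type $(k,j)$ with $k\geq1$, then $\D y$ has type $(k,j+1)$ or, for $j=m$, type $(0,0)$. In both cases $y\cap\D y=\emptyset$. If $y$ has type $(0,j)$ with $j<m$, then $\D(y\cap\D y)$ has type $(1,j+1)$ and is disjoint from $y$. So in these cases $g^3$ is constantly empty.

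Let $y$ have type $(0,m)$. A nonempty $x\in\gA$ contained in $y$ has type $(0,m)$, $(k,m)$ or $(k,m-k)$, where $k\geq1$. The map $g$ sends nonempty sets
\begin{itemize}
\item of type $(0,m)$ to $y$;
\item of type $(1,m-1)$ to sets of type $(1,m)$;
\item of type $(k,m)$, $k\geq 1$, to possibly empty sets of type $(m,0)$;
\item of type $(k,m-k)$, $k\geq2$, and in particular of type $(m,0)$, to $\emptyset$.
\end{itemize}
Since all values of $g$ are contained in $y$, every value of $g^4$ is one of the fixed points $\emptyset$ and $y$.
\end{proof}

\section{Regular systems that are not contracting}

Let $R$ be a regular system over $\Sigma$ which is not contracting. Write $u\preceq v$ if, for all $s,t\in\Sigma^*$ and $a\in\Sigma$,
$$svt\tto_R a\quad\text{implies}\quad sut\tto_R a.$$
This is a preorder compatible with concatenation. Moreover, $u\tto_R v$ implies $u\preceq v$, and $u\preceq a$ implies $u\tto_R a$ for each letter $a$. By regularity, the associated congruence $\approx$ has finitely many classes.

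The loop-free words form an infinite regular language closed under factors. By the pumping lemma there is a nonempty word $z$ all of whose powers are loop-free. Replacing $z$ by a power, we may assume that
$$z=c_0c_1\cdots c_{n-1},\qquad n\geq2,\qquad z\approx zz.$$
Take new variables $q_0,\dots,q_{n-1}$ and put
$$\nabla p=q_0\land c_0\bigl(q_1\land c_1(\cdots(q_{n-1}\land c_{n-1}p)\cdots)\bigr).$$
Let $S$ be any system over a finite alphabet $\Delta$. For $u\in\Delta^*$, let $u^\bullet$ be the formula $u^\circ$ written with $\nabla$ in place of $\D$. Put $S^\bullet=\{u^\bullet\vdash v^\bullet:(u\mapsto v)\in S\}$.

\begin{theorem}\label{neg}
Let $R$ be regular and not contracting. Then, for every system $S$, we have $u\tto_S v$ iff $u^\bullet\vdash v^\bullet$ belongs to $L_R+S^\bullet$.
\end{theorem}

The (only if) part is proved as in Theorem~\ref{one}, substituting for $p$ only. For the (if) part we build an algebra $\gB$ for $L_R$ out of the algebra $\gA$ of Section~\ref{sec-one}. The difficulty is that $S^\bullet$ must hold for all values of the $q_i$, and not just for the intended ones.

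Below, the indices $i,j$ are taken in $\Z_n$. For an integer $l\geq0$ let $z_{i,l}=c_ic_{i+1}\cdots c_{i+l-1}$. Define $e:\gA\to\gA$ by $e(\emptyset)=\emptyset$ and $e(x)=W$ for $x\neq\emptyset$. Put
$$d_{i,0}=\mathrm{id},\qquad d_{0,1}=\D,\qquad d_{i,1}=\mathrm{id}\ \ (i\neq0),\qquad d_{i,l}=e\ \ (l\geq2).$$
All these maps are monotone and preserve $\emptyset$. It follows that
\begin{equation}\label{comp}
d_{i,l}(d_{i+l,l'}(x))\subseteq d_{i,l+l'}(x).
\end{equation}

A \emph{table} is a function $X:\Z_n\times\Sigma^*\to\gA$ such that, for all $i,l,u,v$,
\begin{equation}\label{tab}
z_{i,l}\,v\preceq u\quad\text{implies}\quad d_{i,l}(X(i+l,v))\subseteq X(i,u).
\end{equation}
The case $l=0$ says that $X$ is monotone in its second argument. Tables are ordered pointwise. They are closed under pointwise intersection, and the constant $W$ is the greatest table. For $a\in\Sigma$ put $(aX)(i,u)=X(i,ua)$. This is again a table, and the operation $a$ preserves meets of tables. For a word $w$ we have $(wX)(i,u)=X(i,uw)$. Hence $w\preceq w'$ implies $wX\leq w'X$.

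For $j\in\Z_n$ and $x\in\gA$ define
$$X_{j,x}(i,u)=\bigcup\{d_{i,l}(x): l\geq0,\ i+l=j\text{ in }\Z_n,\ z_{i,l}\preceq u\}.$$

\begin{lemma}\label{least}
\begin{enumerate}
\item[(a)] For fixed $i,j,u$, the map $x\mapsto X_{j,x}(i,u)$ is the constant $\emptyset$, or $e$, or a map $d_{i,l}$ with $l\in\{0,1\}$ and $i+l=j$.
\item[(b)] $X_{j,x}$ is the least table $X$ such that $x\subseteq X(j,\eps)$.
\item[(c)] $X_{i+1,x}(i,c_i)=d_{i,1}(x)$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) If some $l\geq2$ contributes to the union, the map is $e$. Otherwise at most one $l$ contributes, since $n\geq2$. Note that the union is always empty or equal to one of its terms.

(b) Let $z_{i,l}v\preceq u$. If $X_{j,x}(i+l,v)$ is nonempty, it equals $d_{i+l,l'}(x)$ for some $l'$ with $i+l+l'=j$ and $z_{i+l,l'}\preceq v$. Then $z_{i,l+l'}\preceq u$, and (\ref{comp}) yields (\ref{tab}). So $X_{j,x}$ is a table. The term $l=0$ shows that $x\subseteq X_{j,x}(j,\eps)$. Any table $X$ with $x\subseteq X(j,\eps)$ lies above $X_{j,x}$, by (\ref{tab}) with $v=\eps$.

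(c) The value $l=1$ contributes. Any other contributing $l$ satisfies $l>1$ and $l\equiv1\pmod n$. Then $z_{i,l}$ begins and ends with $c_i$, and it rewrites to $c_i$ because $z_{i,l}\preceq c_i$. This would be a loop inside a power of $z$.
\end{proof}

The elements of $\gB$ are the tables and the \emph{pairs} $\pr{j,x}$ with $j\in\Z_n$ and $x\in\gA$. All pairs $\pr{j,\emptyset}$ are identified with a single element $0$. We extend the order of tables by letting $\pr{j,x}\leq\pr{j,y}$ if $x\subseteq y$, and $\pr{j,x}\leq X$ if $x\subseteq X(j,\eps)$. No table lies below a pair. This is a semilattice with a greatest element. Meets of tables are pointwise, and
$$\pr{j,x}\land X=\pr{j,x\cap X(j,\eps)},\qquad \pr{j,x}\land\pr{j,y}=\pr{j,x\cap y},$$
while pairs with different indices have meet $0$.

By Lemma~\ref{least}(b), each $\xi\in\gB$ has a least table $\hat\xi$ above it, which is $X_{j,x}$ for $\xi=\pr{j,x}$. The map $\xi\mapsto\hat\xi$ is monotone, so $a\xi=a\hat\xi$ defines a monotone operation on $\gB$. If $u\mapsto v$ is a rule of $R$, then $u\preceq v$ and $v\neq\eps$, whence
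$$u\xi\leq u\hat\xi\leq v\hat\xi=v\xi.$$
Thus $\gB$ validates $L_R$. Once values $\beta_i\in\gB$ of the variables $q_i$ are fixed, $\nabla$ becomes a monotone operation on $\gB$.

\begin{lemma}\label{alt}
For any values $\beta_0,\dots,\beta_{n-1}$, at least one of the following holds:
\begin{enumerate}
\item[(a)] $\nabla^7=\nabla^6$;
\item[(b)] for some $j$ we have $\beta_0=\pr{j,W}$ and $\nabla\pr{j,x}=\pr{j,\D x}$ for all $x\in\gA$.
\end{enumerate}
For the values $\beta_i=\pr{i,W}$, statement (b) holds with $j=0$.
\end{lemma}

\begin{proof}
Put $F_i(\xi)=\beta_i\land c_i\xi$, so that $\nabla=F_0\cdots F_{n-1}$. If $\beta_i=\pr{i,W}$, then $F_i\pr{i+1,x}=\pr{i,d_{i,1}(x)}$ by Lemma~\ref{least}(c). This proves the last assertion.

Suppose all $\beta_i$ are tables. Since the modalities preserve meets of tables, $\nabla\xi=Q\land z\hat\xi$ for a fixed table $Q$. As $z\approx zz$, both $\nabla^2\xi$ and $\nabla^3\xi$ equal $Q\land zQ\land z\hat\xi$, and (a) holds.

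Otherwise, let $0\leq i_1<\dots<i_r<n$ be all the positions at which $\beta_i$ is a pair. Put $i_{r+1}=i_1+n$ and, for $1\leq s\leq r$,
$$G_s=F_{i_s}\cdots F_{i_{s+1}-1},\qquad u_s=c_{i_s}\cdots c_{i_{s+1}-1}.$$
Distributing the modalities over meets of tables gives $G_s(\xi)=\beta_{i_s}\land Q_s\land u_s\hat\xi$. Here $Q_s$ is a fixed table, the greatest one if $i_{s+1}=i_s+1$. Write $\beta_{i_s}\land Q_s=\pr{j_s,y_s}$ and put $j_{r+1}=j_1$. Then
$$G_s\pr{j_{s+1},x}=\pr{j_s,\,y_s\cap f_s(x)},\quad\text{where}\quad f_s(x)=X_{j_{s+1},x}(j_s,u_s).$$
So $G=G_1\cdots G_r$ satisfies $G\pr{j_1,x}=\pr{j_1,\gamma(x)}$, where $\gamma$ is the corresponding composition of the maps $x\mapsto y_s\cap f_s(x)$.

Let $H=F_0\cdots F_{i_1-1}$ (the identity if $i_1=0$) and $H'=F_{i_1}\cdots F_{n-1}$. Then $\nabla=HH'$ and $G=H'H$, so $\nabla^{t+1}=HG^tH'$ for all $t$. All values of $H'$ have the form $\pr{j_1,x}$. Therefore (a) follows whenever $\gamma^6=\gamma^5$. We now apply Lemma~\ref{least}(a) to the maps $f_s$.

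If some $f_s$ is constant or equals $e$, then the image of $\gamma$ is a chain with at most two elements. A monotone self-map of such a chain is idempotent, so $\gamma^3=\gamma^2$.

In the remaining case each $f_s$ is $d_{j_s,l_s}$, with $l_s\in\{0,1\}$ and $j_{s+1}=j_s+l_s$. The sum of the $l_s$ is divisible by $n$ and is at most $r\leq n$. If it is $0$, then $\gamma$ is intersection with a fixed set and $\gamma^2=\gamma$. If it is $n$, then $r=n$, all $l_s$ equal $1$, and the $j_s$ run through $\Z_n$. Exactly one $f_s$ is then $\D$, and the others are identities. Hence
$$\gamma(x)=y\cap\D(y'\cap x)$$
for some $y,y'\in\gA$ with $y\cap y'=y_1\cap\dots\cap y_n$. If $y\cap y'=W$, we have (b) with $j=j_1$. If not, put $g(x)=y\cap y'\cap\D x$. By induction, $\gamma^{t+1}(x)=y\cap\D g^t(y'\cap x)$, and Lemma~\ref{restr} gives $\gamma^6=\gamma^5$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{neg}]
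We check that $\gB$ validates $S^\bullet$. Fix values of the $q_i$ and a value $\xi$ of $p$. Write $\theta_k^\bullet$ and $\nu^\bullet$ for $\theta_k$ and $\nu$ with $\nabla$ in place of $\D$.

In case (a) of Lemma~\ref{alt}, the element $\eta=\theta_m^\bullet(\xi)$ is a fixed point of $\nabla$, since $m+1\geq6$. It is then fixed by every $\theta_k^\bullet$. So $u^\bullet(\xi)=\eta$ for all $u$.

In case (b), $\xi\land\nabla^m\xi$ lies below $\beta_0$ and hence equals some $\pr{j,x}$. On pairs with index $j$, the operations $\land$ and $\nabla$ are those of $\gA$. Thus $\nu^\bullet(\xi)=\pr{j,x'}$, where $x'=\theta_m(\D^{m+1}x)$. Lemma~\ref{norm} gives $\nu(x')=x'$, so $u^\bullet(\xi)=\pr{j,u^\circ(x')}$ for all $u$. The required inequalities hold because $\gA$ validates $S^\circ$.

Consequently, if $u^\bullet\vdash v^\bullet$ belongs to $L_R+S^\bullet$, it is valid in $\gB$. Assign $\pr{i,W}$ to $q_i$ and $\pr{0,X_0}$ to $p$, where $X_0=[0,0,\{\eps\}]$. By the last assertion of Lemma~\ref{alt} we obtain $u^\circ(X_0)\subseteq v^\circ(X_0)$, and so $u\tto_S v$.
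\end{proof}

Taking $S$ with undecidable $\tto_S$ completes the proof of Theorem~\ref{main}. For one modality the classification needs no regularity assumption.

\begin{corollary}
Let $\Gamma$ be a finite set of sequents of the form $\D^ip\vdash\D^jp$. All finitely axiomatizable extensions of the unimodal logic $\Kp+\Gamma$ are decidable iff some member of $\Gamma$ has $j\leq1$ and $j<i$.
\end{corollary}

\begin{proof}
View $\Gamma$ as a system over one letter. If it has such a member, then $\D^i$ (for $j=1$) or $\D^{i+1}$ (for $j=0$) is a loop, and Theorem~\ref{pos} applies. Otherwise, after discarding the trivial rule $\eps\mapsto\eps$, no right-hand side is empty. Moreover, a word of length at least two rewrites only to words of length at least two. So the system is regular and has no loops, and Theorem~\ref{neg} applies.
\end{proof}

With two modalities, the hypothesis of Theorem~\ref{main} cannot simply be omitted. Let $R$ consist of $ab\mapsto\eps$, $ba\mapsto\eps$ and their converses. All words $a^k$ are loop-free. However, $a$ and $b$ are mutually inverse semilattice automorphisms in every algebra for $L_R$. Distributing them over conjunctions and substituting $\top$ for superfluous variables, we can replace any sequent by finitely many clauses $\bigwedge_{i\in I}a^ip\vdash a^jp$ with integer exponents. Such a clause follows from a finite set $\Gamma$ of clauses iff $j$ lies in every subset of $\Z$ that contains $I$ and is closed under all shifts of the clauses of $\Gamma$. (Sufficiency is by substitution. For necessity, use the algebra of these closed sets under reverse inclusion and shift.) The condition is expressible in the monadic second-order theory of $(\Z,<)$, which is decidable by B\"uchi's theorem. So all finitely axiomatizable extensions of $L_R$ are decidable.

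We leave two questions open.

\begin{description}
\item[Problem 1.] Does Theorem~\ref{main} hold for all systems without empty right-hand sides?
\item[Problem 2.] How complex can a finitely axiomatizable extension of $\Kxp$ be? Our proof gives no explicit bound.
\end{description}

We conclude by comparing these results with earlier work. The closest predecessor of Theorems~\ref{one} and~\ref{neg} is \cite[Theorem 5]{Bek}, which was itself preceded by the undecidable polymodal logics of Shehtman and Chagrov \cite{Sheh82,ChaShe95}. Kikot, Kurucz, Tanaka, Wolter and Zakharyaschev \cite{KKTWZ} showed that undecidable strictly positive logics of this kind can be Kripke complete. All these examples use several modalities. The classical reduction to one modality, due to Thomason and developed by Kracht and Wolter \cite{KW99}, relies on formulas that are not strictly positive. Corollary~\ref{rc} has no classical analogue, since $\mathbf{S4}$ has undecidable finitely axiomatizable extensions (see \cite{CZ97}). The notion of regularity is adapted from the theory of grammar logics \cite{DdN}.

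The unavoidability of the words $awa$ comes from Bucher, Ehrenfeucht and Haussler \cite{BEH}, who used it to characterize the non-erasing context-free derivation relations that are well-quasi-orders on words. Lemma~\ref{wqo} carries one direction of their result over to formulas. Gap embeddings have also been used to control products along paths in the study of graph classes \cite{Lop}. The passage from well-quasi-orders to congruences of finite index goes back to \cite{EHR}. Jiewertz \cite{Jie} recently combined it with Kruskal's theorem to prove the finite model property of classical modal logics given by path-shortening axioms. His theorem concerns specific logics and Kripke frames, whereas Theorem~\ref{pos} covers all strictly positive extensions of a logic and yields finite algebras.

\end{document}
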